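\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,enumerate}
\usepackage[textwidth=5.65in,textheight=8in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{assumption}{Assumption}
\numberwithin{equation}{section}
\def\a{\alpha}
\def\tu{\tilde{u}}
\def\bc{\bar{c}}
\def\bS{\mathbf{S}}
\def\E{\mathbb{E}}
\def\PR{\mathbb{P}}
\def\R{\mathbb{R}}
\def\X{\mathbb{X}}
\def\A{\mathbb{A}}
\def\Z{\mathbb{Z}}
\title{A Short Proof of the Average-Cost Optimality Equation
for Inventory Control with Setup Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\textit{Feinberg and Liang proved the average-cost optimality equation for
Markov decision processes that satisfy standard continuity and boundedness
assumptions and whose discounted relative value functions are equicontinuous and
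have an integrable majorant. They verified these conditions for periodic-review
inventory control with a setup cost, backorders, convex holding costs, and
general i.i.d.\ demand. We give shorter proofs of both theorems. For the
inventory problem and discount factors close to one, the value function is, up
to an affine term, the sum of a renewal series with Lipschitz terms.
Equicontinuity, the majorant, and convergence as the discount factor tends to
one all follow from this series. The proofs use neither the general theorem on
average-cost optimality inequalities nor any earlier result on inventory
control.}
\end{abstract}

\section{Introduction}

For a Markov decision process (MDP) with unbounded costs, letting the discount
factor tend to one leads in general only to the average-cost optimality
inequality (ACOI); see Sch\"al~\cite{Sch} and Feinberg et al.~\cite{FKZ}.
Feinberg and Liang~\cite[Theorem 3.2]{FL} showed that, under Assumptions
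(\textbf{W*}) and (\textbf{B}) below, it leads to the average-cost optimality
equation (ACOE) if the discounted relative value functions $u_\a$ are
equicontinuous and have an integrable majorant. They then proved
\cite[Theorem 4.5]{FL} that the classical inventory problem with a setup cost
and convex holding costs meets these conditions, and that its ACOE has a
continuous $K$-convex solution which yields optimal $(s,S)$ policies.

Most of the work in \cite{FL} goes into the second theorem. Its proof takes as
given the ACOI, the continuity of the discounted value functions, the optimality
of $(s,S)$ policies for both criteria, and the bounds on $u_\a$ from Feinberg
and Lewis~\cite{FLe}. The majorant is built from these bounds. Equicontinuity is
proved separately, by following two trajectories up to a stopping time and
examining their possible positions relative to the reorder point. The extension
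to quasiconvex costs in Feinberg and Liang~\cite{FLq} builds on the same
argument. That paper also proves that $u_\a$ converges as $\a\uparrow1$ when
order quantities are real. Feinberg et al.~\cite{FKL} weakened the
equicontinuity condition in the first theorem.

In this paper one identity replaces both constructions. Up to an affine function
of $x$,
\begin{equation}\label{eq:intro}
u_\a(x)\quad\text{equals}\quad
\sum_{t=0}^\infty \a^t\,
\E\big[g_\a\big(\max\{x-\bS_t,\sigma_\a\}\big)-g_\a(\sigma_\a)\big].
\end{equation}
Here $\a$ is close to one, $g_\a$ is an explicit convex function, $\bS_t$ is the
total demand in $t$ periods, and $\sigma_\a$ stays in a fixed interval. The
terms have no jump at the reorder point, so a Lipschitz bound independent of
$\a$ can be read off term by term. The bound holds on whole half-lines
$(-\infty,z]$. Since demand is nonnegative and integrable, it also supplies the
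majorant. Finally, the series converges as $\a\uparrow1$, for real and for
integer order quantities, so that subsequences are not needed.

The ingredients are classical. Lemma~\ref{lem:scarf} goes back to
Scarf~\cite{Sca}, and the absorption of the unit cost into $g_\a$ is taken from
Veinott~\cite{Vei}; we include the proofs. Renewal representations of the costs
of $(s,S)$ policies appear in Iglehart~\cite{Igl}, Tijms~\cite{Tij}, and
Zheng~\cite{Zhe}, who gave a short proof of optimality for discrete demand.
Bensoussan~\cite{Ben} constructs solutions from an equation of the form
\eqref{eq:renewal}. The fact that the one-period cost at the reorder point
equals the optimal cost rate is also known; Hu~\cite[Lemma 1]{Hu} gives an
average-cost version for general demand and Lipschitz costs. Local Lipschitz
bounds uniform in $\a$ were used, under other assumptions, by Beyer and
Sethi~\cite{BS}. Our contribution is to derive \eqref{eq:intro} in a few lines
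under the assumptions of \cite{FL}, and to obtain the whole inventory theorem
from it.

Section~\ref{sec:model} introduces the model and lists the facts about MDPs that
we quote. Section~\ref{sec:acoe} proves the general theorem directly from the
discounted optimality equation. Section~\ref{sec:inv} treats the inventory
problem.

\section{Model definition}\label{sec:model}

The state space $\X$ and the action space $\A$ are Borel subsets of Polish
spaces, $c:\X\times\A\to\R\cup\{+\infty\}$ is the one-step cost, and
$q(dy|x,a)$ is the transition probability. A function is \emph{inf-compact} if
all its sublevel sets are compact.

\begin{assumption}[\textbf{W*}]
(i) The function $c$ is bounded below and is inf-compact on $C\times\A$ for each
compact $C\subseteq\X$. (ii) The integral $\int f(y)q(dy|x,a)$ is continuous in
$(x,a)$ for each bounded continuous $f$.
\end{assumption}

Policies may be randomized and may depend on the history. A stationary policy is
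a Borel map $\phi:\X\to\A$. For a policy $\pi$ and $\a\in[0,1)$, put
\[
v^\pi_\a(x):=\E^\pi_x\sum_{t=0}^\infty\a^tc(x_t,a_t),\qquad
w^\pi(x):=\limsup_{N\to\infty}\frac1N\,\E^\pi_x\sum_{t=0}^{N-1}c(x_t,a_t).
\]
A policy is optimal for one of these criteria if it minimizes it at every $x$.
Let
\[
v_\a:=\inf_\pi v^\pi_\a,\qquad m_\a:=\inf_xv_\a(x),\qquad
u_\a:=v_\a-m_\a,\qquad w:=\inf_{x,\pi}w^\pi(x).
\]

\begin{assumption}[\textbf{B}]
(i) $w<\infty$. (ii) $\sup_{\a\in[0,1)}u_\a(x)<\infty$ for each $x\in\X$.
\end{assumption}

If $c$ is bounded below and $w<\infty$, then $m_\a$ is finite, and the
comparison of Abel and Ces\`aro means gives (Sch\"al~\cite[Lemma 1.2]{Sch})
\begin{equation}\label{eq:abel}
\limsup_{\a\uparrow1}\,(1-\a)m_\a\le w .
\end{equation}
In \cite{FL} the letter $w$ denotes $\liminf_{\a\uparrow1}(1-\a)m_\a$. Under the
two assumptions this is the same number; see \cite[(3.2)]{FL}. The
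\emph{average-cost relative value function} of a sequence $\a_n\uparrow1$ is
\begin{equation}\label{eq:tu}
\tu(x):=\liminf_{n\to\infty,\ y\to x}u_{\a_n}(y).
\end{equation}

Apart from \eqref{eq:abel}, we use only the following facts about MDPs.

\begin{theorem}[{\cite[Lemma 3.4, Theorem 4.1, and (2.6)]{FKZ}}]\label{thm:dp}
Let Assumption (\textbf{W*}) hold and let $\a\in[0,1)$.
\begin{enumerate}[(i)]
\item For each lower semicontinuous $u:\X\to[0,\infty)$, some stationary policy
minimizes $c(x,a)+\int u(y)q(dy|x,a)$ over $a$ at every $x$.
\item The function $v_\a$ is lower semicontinuous and satisfies
\[
v_\a(x)=\min_{a\in\A}\Big[c(x,a)+\a\int v_\a(y)q(dy|x,a)\Big].
\]
The iterates of this equation, started from zero, converge pointwise to $v_\a$.
A stationary policy is optimal for the discount factor $\a$ if and only if it
attains the minimum at every $x$.
\end{enumerate}
\end{theorem}

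When $m_\a$ is finite, the equation in (ii) can be written as
\begin{equation}\label{eq:dcoe}
(1-\a)m_\a+u_\a(x)=\min_{a\in\A}\Big[c(x,a)+\a\int u_\a(y)q(dy|x,a)\Big].
\end{equation}

\section{Average cost optimality equation}\label{sec:acoe}

The next result is \cite[Theorem 3.2]{FL}. The choice of a subsequence and the
inequality ``$\le$'' are handled as in that paper. For ``$\ge$'' we use the
familiar lower envelopes $\inf_{n\ge j}u_{\a_n}$ (cf.\ \cite{Sch,FKZ}).
Equicontinuity makes them continuous, so the definition of weak continuity can
take the place of the ACOI theorem.

\begin{theorem}\label{thm:acoe}
Let Assumptions (\textbf{W*}) and (\textbf{B}) hold, and let $\a_n\uparrow1$ be
discount factors in $[0,1)$. Suppose that the family $\{u_{\a_n}\}$ is
equicontinuous at every point, and that $u_{\a_n}\le U$ for all $n$, where $U$
is measurable and $\int U(y)q(dy|x,a)<\infty$ for all $x$ and $a$. Then there is
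a subsequence for which the following holds, with $\tu$ defined by \eqref{eq:tu}
for that subsequence.
\begin{enumerate}[(i)]
\item $(1-\a_n)m_{\a_n}\to w$, $u_{\a_n}\to\tu$ pointwise, and $\tu$ is
continuous.
\item Some stationary policy $\phi$ satisfies, for all $x\in\X$,
\begin{equation}\label{eq:acoe}
\begin{split}
w+\tu(x)&=c(x,\phi(x))+\int\tu(y)q(dy|x,\phi(x))\\
&=\min_{a\in\A}\Big[c(x,a)+\int\tu(y)q(dy|x,a)\Big],
\end{split}
\end{equation}
and every such policy is average-cost optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
The numbers $(1-\a)m_\a$ are at least $\inf c$. By \eqref{eq:abel} and the
Arzel\`a--Ascoli theorem, we may pass to a subsequence along which
$(1-\a_n)m_{\a_n}\to w'\le w$ and $u_{\a_n}$ converges pointwise to a continuous
function. This function is $\tu$, because equicontinuity gives
$u_{\a_n}(y_n)-u_{\a_n}(x)\to0$ whenever $y_n\to x$.

Put $Q(x,a):=c(x,a)+\int\tu(y)q(dy|x,a)$ and fix $x$. Dominated convergence in
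\eqref{eq:dcoe} gives $w'+\tu(x)\le Q(x,a)$ for all $a$. Now let $a_n$ attain
the minimum in \eqref{eq:dcoe} for $\a=\a_n$. The costs $c(x,a_n)$ are bounded,
so $\{a_n\}$ has a limit point $a^*$. The functions
$\psi_j:=\min\{j,\inf_{n\ge j}u_{\a_n}\}$ are bounded and continuous, and they
increase to $\tu$. Since $u_{\a_n}\ge\psi_j$ for $n\ge j$, equation
\eqref{eq:dcoe} and Assumption (\textbf{W*}) yield
\[
w'+\tu(x)\ge c(x,a^*)+\int\psi_j(y)q(dy|x,a^*).
\]
The right-hand side increases to $Q(x,a^*)$. Hence $w'+\tu(x)=\min_aQ(x,a)$.

By Theorem~\ref{thm:dp}(i), a stationary policy attains this minimum at every
$x$. For any such policy $\phi$, iterating the equation and using $\tu\ge0$
bounds the $N$-step cost by $Nw'+\tu(x)$. Thus $w\le w^\phi(x)\le w'\le w$. So
$w'=w$ and $\phi$ is optimal.
\end{proof}

\section{Inventory control problem}\label{sec:inv}

Let either $\X=\R$ and $\A=[0,\infty)$, or $\X=\Z$ and $\A=\{0,1,\dots\}$. The
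inventory level evolves as $x_{t+1}=x_t+a_t-D_{t+1}$. The demands are
independent copies of a nonnegative $\X$-valued random variable $D$ with
$\PR(D>0)>0$. The one-step cost is
\[
c(x,a)=KI_{\{a>0\}}+\bc a+L(x+a),\qquad L(y):=\E h(y-D).
\]
Here $K\ge0$, $\bc>0$, the function $h:\X\to\R$ is convex with $h(x)\to\infty$
as $|x|\to\infty$, and $L$ is assumed finite on $\X$. These are the assumptions
of \cite{FL}.

Adding a constant, we take $h\ge0$. If $\X=\Z$, we extend $h$ to $\R$ by linear
interpolation. In both cases $L$ is then finite and convex on $\R$, and hence
Lipschitz on bounded intervals. Since $h$ grows at least linearly,
$\mu:=\E D<\infty$ and
\[
\a^*:=1+\lim_{x\to-\infty}\frac{h(x)}{\bc x}\in[-\infty,1).
\]
By Jensen's inequality, $L(y)\ge h(y-\mu)$. So the lower semicontinuous function
$c$ is inf-compact on $\X\times\A$. The transition probability is weakly
continuous by bounded convergence, and Assumption (\textbf{W*}) holds. Starting
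from $0$ and ordering up to $0$ in every period gives Assumption
(\textbf{B})(i):
\[
w\le\Lambda:=K+L(0)+\bc\mu .
\]

A function $F:\X\to\R$ is \emph{$K$-convex} if, for all $x<z<y$ in $\X$,
\[
F(z)\le(1-\theta)F(x)+\theta\,(K+F(y)),\qquad \theta=\frac{z-x}{y-x}.
\]
For $s\le S$ in $\X$, the \emph{$(s,S)$ policy} orders $S-x$ at the states $x<s$
and nothing at the other states. An inf-compact $F:\X\to\R$ defines the
thresholds
\begin{equation}\label{eq:sS}
S\in\arg\min F,\qquad s:=\min\{x\in\X:F(x)\le K+F(S)\}.
\end{equation}
We write $x\vee y:=\max\{x,y\}$, $\bS_0:=0$, $\bS_t:=D_1+\dots+D_t$, and
\[
PF(x):=\E F(x-D),\qquad
MF(x):=\inf_{y\in\X,\ y\ge x}\big[KI_{\{y>x\}}+F(y)\big].
\]
In this notation the discounted optimality equation reads
\begin{equation}\label{eq:G}
v_\a(x)+\bc x=MG_\a(x),\qquad G_\a(x):=\bc x+L(x)+\a Pv_\a(x).
\end{equation}

The following theorem contains \cite[Theorem 4.5]{FL}.

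\begin{theorem}\label{thm:inv}
Consider the inventory problem described above, and let $\a_n\uparrow1$ be
discount factors in $[0,1)$ with $\a_1>\a^*$.
\begin{enumerate}[(i)]
\item All the hypotheses of Theorem~\ref{thm:acoe} hold.
\item As $\a\uparrow1$, the functions $u_\a$ converge to $\tu$ uniformly on
bounded sets. In particular, $\tu$ does not depend on the sequence. The
functions $\tu$ and $H(x):=\bc x+L(x)+P\tu(x)$ are $K$-convex, continuous, and
inf-compact.
\item Some stationary policy $\varphi$ satisfies, for all $x\in\X$,
\begin{equation}\label{eq:invacoe}
\begin{split}
w+\tu(x)+\bc x&=KI_{\{\varphi(x)>0\}}+H(x+\varphi(x))\\
&=\min\Big\{\min_{a\in\A}[K+H(x+a)],\,H(x)\Big\},
\end{split}
\end{equation}
and every such policy is average-cost optimal. One may take for $\varphi$ any
$(s,S)$ policy defined by \eqref{eq:sS} with $F=H$.
\item For each $n$, some $(s'_n,S'_n)$ policy is optimal for the discount factor
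$\a_n$. For any choice of these policies the sequence $\{(s'_n,S'_n)\}$ is
bounded, and for each of its limit points $(s^*,S^*)$ one may take for $\varphi$
the $(s^*,S^*)$ policy.
\end{enumerate}
\end{theorem}

The proof uses four lemmas. The first two are classical and are proved here to
keep the paper self-contained. The last two replace Lemmas 4.6 and 4.7 of
\cite{FL} together with the estimates quoted there.

\begin{lemma}\label{lem:scarf}
Let $F:\X\to\R$ be $K$-convex and bounded below.
\begin{enumerate}[(i)]
\item The function $MF$ is $K$-convex.
\item If $F$ is inf-compact and $s,S$ are given by \eqref{eq:sS}, then
$MF(x)=K+F(S)<F(x)$ for $x<s$, and $MF(x)=F(x)$ for $x\ge s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $x<z<y$ with the corresponding $\theta$, and take $x'\ge x$ and
$y'\ge y$. Put $A:=KI_{\{x'>x\}}+F(x')$ and $B:=K+F(y')$. It suffices to prove
$MF(z)\le(1-\theta)A+\theta B$ and then take infima over $x'$ and $y'$. We have
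$MF(z)\le B$, so we may assume that $A<MF(z)$. This forces $x'<z$. Then
$\theta':=(z-x')/(y'-x')\le\theta$ and $A<B$, whence
\[
MF(z)\le F(z)\le(1-\theta')A+\theta'B\le(1-\theta)A+\theta B .
\]

(ii) The case $x<s$ follows from \eqref{eq:sS}. If $s\le x<y$, then
$F(s)\le K+F(S)\le K+F(y)$, and $K$-convexity gives $F(x)\le K+F(y)$.
\end{proof}

For $\a\in[\a_1,1]$, define the convex functions
\[
g_\a(y):=L(y)+(1-\a)\bc y+\a\bc\mu,\qquad y\in\R .
\]
They are all at least $h(y-\mu)+(1-\a_1)\bc\min\{y,0\}$, which tends to $\infty$
as $|y|\to\infty$ because $\a_1>\a^*$. Since also $c$ is inf-compact, we can fix
an integer $b>0$ such that, for all these $\a$ and all $a\in\A$,
\begin{equation}\label{eq:b}
g_\a(y)>\Lambda\ \text{ if } |y|>b,\qquad
c(x,a)>\Lambda+1\ \text{ if } |x|>b .
\end{equation}
In the next three lemmas, $\a\in[\a_1,1)$.

\begin{lemma}\label{lem:disc}
The functions $V_\a(x):=v_\a(x)+\bc x$ and $G_\a=g_\a+\a PV_\a$ are finite,
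bounded below, and $K$-convex. Moreover, $G_\a$ is inf-compact, and
\begin{equation}\label{eq:base}
(1-\a)V_\a(x)\le K+g_\a(y)\qquad\text{for all }x\le y\text{ in }\X .
\end{equation}
\end{lemma}

\begin{proof}
The formula for $G_\a$ is a rearrangement of \eqref{eq:G}. If $x_0=x$, then
$a_0+\dots+a_t=x_t+a_t-x+\bS_t$, and so
$\sum_t\a^ta_t=(1-\a)\sum_t\a^t(x_t+a_t-x+\bS_t)$. Since $\E\bS_t=t\mu$, every
policy $\pi$ satisfies
\[
v^\pi_\a(x)+\bc x=\E^\pi_x\sum_{t=0}^\infty\a^t
\big[KI_{\{a_t>0\}}+g_\a(x_t+a_t)\big].
\]
Thus $V_\a$ is the value function for the cost in brackets, which also satisfies
Assumption (\textbf{W*}). By Theorem~\ref{thm:dp}, $V_\a$ is lower
semicontinuous and is the pointwise limit of the iterates $V^0=0$,
$V^{k+1}=M(g_\a+\a PV^k)$. All these functions are bounded below. Ordering up to
$y$ in every period gives \eqref{eq:base}, and it also bounds each $V^k$ above
on $(-\infty,y]$. Hence $PV_\a$ and $PV^k$ are finite.

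The map $F\mapsto g_\a+\a PF$ preserves $K$-convexity, and so do $M$ and
pointwise limits. Therefore $V_\a$ and $G_\a$ are $K$-convex. Finally, $G_\a$ is
lower semicontinuous by Fatou's lemma and $G_\a-g_\a$ is bounded below, so
$G_\a$ is inf-compact.
\end{proof}

Let $s_\a$ be given by \eqref{eq:sS} with $F=G_\a$, and put
\[
W_\a:=V_\a-(K+\min G_\a),\qquad \lambda_\a:=(1-\a)(K+\min G_\a).
\]
Since $V_\a=MG_\a$, Lemma~\ref{lem:scarf}(ii) shows that
\begin{equation}\label{eq:W}
W_\a\ge-K,\qquad\text{and}\qquad
W_\a(x)=0,\ \ \lambda_\a=(1-\a)V_\a(x)\ \text{ for }x<s_\a .
\end{equation}
In particular, \eqref{eq:base} with $y=0$ gives $\lambda_\a\le\Lambda$. The next
lemma is the main step.

\begin{lemma}\label{lem:series}
The interval $\{y\in\R:g_\a(y)\le\lambda_\a\}$ lies in $[-b,b]$, and it contains
$s_\a$ and all minimizers of $G_\a$. If $\sigma_\a$ is its left endpoint, then
\begin{equation}\label{eq:series}
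W_\a(x)=\sum_{t=0}^\infty\a^t\,
\E\big[g_\a\big((x-\bS_t)\vee\sigma_\a\big)-g_\a(\sigma_\a)\big],
\qquad x\in\X .
\end{equation}
\end{lemma}

\begin{proof}
We omit the subscript $\a$. The interval lies in $[-b,b]$ by \eqref{eq:b}. From
$G=g+\a PV$ we get
\begin{equation}\label{eq:id}
G(x)-(K+\min G)=g(x)-\lambda+\a PW(x).
\end{equation}
By Lemma~\ref{lem:scarf}(ii), the left-hand side is positive for $x<s$ and
equals $W(x)$ for $x\ge s$. We use \eqref{eq:W} to evaluate \eqref{eq:id} three
times.
\begin{itemize}
\item At a state $x<s$ we have $PW(x)=0$, so $g(x)>\lambda$.
\item At $s$ we have $W(s)\le0$ by \eqref{eq:sS}, so
$g(s)-\lambda=(1-\a\PR(D=0))W(s)\le0$.
\item At a minimizer $S$ of $G$ we get $-K\ge g(S)-\lambda-K$, so
$g(S)\le\lambda$.
\end{itemize}
Thus the interval contains $s$ and $S$, and all states below $s$ lie to the left
of $\sigma$. By continuity, $g(\sigma)=\lambda$. It follows that
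\begin{equation}\label{eq:renewal}
W(x)=g(x\vee\sigma)-g(\sigma)+\a PW(x)\qquad\text{for all }x\in\X .
\end{equation}
Indeed, both sides vanish for $x<s$, and for $x\ge s$ this is \eqref{eq:id}.
Iterating \eqref{eq:renewal} gives \eqref{eq:series}. The remainder
$\a^kP^kW(x)$ tends to zero because $W$ is bounded on $(-\infty,x]$, by
\eqref{eq:base} and \eqref{eq:W}.
\end{proof}

\begin{lemma}\label{lem:lip}
For each $z\ge b$ there is a constant $C_z$, independent of $\a$, such that for
all states $x,x'\le z$,
\begin{gather}
|u_\a(x)-u_\a(x')|\le C_z|x-x'|,\label{eq:lip}\\
\min_{a\in\A}c(x,a)-\Lambda\le u_\a(x)\le C_z(|x|+b).\label{eq:bounds}
\end{gather}
Moreover, $u_\a$ vanishes at some state in $[-b,b]$.
\end{lemma}

\begin{proof}
Let $\ell_z$ be a common Lipschitz constant of the functions $g_\a$ on $[-b,z]$.
As a function of $x\le z$, the expression in brackets in \eqref{eq:series} is
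$\ell_z$-Lipschitz, and it is identically zero if $\bS_t>z+b$. By Markov's
inequality,
\[
R_z:=\sum_{t=0}^\infty\PR(\bS_t\le z+b)
\le e^{z+b}\sum_{t=0}^\infty\big(\E e^{-D}\big)^t<\infty .
\]
Since $u_\a(x)$ differs from $W_\a(x)-\bc x$ by a constant, \eqref{eq:lip} holds
with $C_z:=\bc+\ell_zR_z$.

By \eqref{eq:base}, $(1-\a)m_\a\le(1-\a)V_\a(0)\le\Lambda$. So \eqref{eq:dcoe}
and $u_\a\ge0$ give the lower bound in \eqref{eq:bounds}. By \eqref{eq:b},
$u_\a>1$ outside $[-b,b]$. Hence the continuous function $u_\a$ attains its
infimum $0$ in $[-b,b]$, and \eqref{eq:lip} gives the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
(i) By Lemma~\ref{lem:lip}, the family $\{u_\a:\a_1\le\a<1\}$ is equicontinuous,
and its supremum $U$ is finite and continuous. For $y\in\X$ and $z=y\vee b$,
\[
\E U(y-D)\le C_z(|y|+\mu+b)<\infty .
\]
For $\a<\a_1$ we have $u_\a\le v_\a\le v_{\a_1}<\infty$, because $c\ge0$. So
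Assumption (\textbf{B})(ii) holds as well.

(ii) By the preceding paragraph, Theorem~\ref{thm:acoe}(i) applies to every
sequence in $[\a_1,1)$ that increases to one. Hence $(1-\a)m_\a\to w$ as
$\a\uparrow1$. Taking $x=-b-1$ in \eqref{eq:W}, we get
\[
\lambda_\a=(1-\a)\big(m_\a+u_\a(x)+\bc x\big)\to w .
\]
Also $g_\a\to g_1$ uniformly on bounded sets. So every limit point $\sigma$ of
the bounded family $\sigma_\a$ as $\a\uparrow1$ satisfies $g_1(\sigma)=w$ and
$g_1\ge w$ on $(-\infty,\sigma]$. By convexity, $g_1=w$ between any two limit
points. Hence $g_1(x\vee\sigma)$ is the same for all of them, and it is the
limit of $g_\a(x\vee\sigma_\a)$.

For $x\le z$ with $z\ge b$, the bracket in \eqref{eq:series} is at most
$\ell_z(z+b)I_{\{\bS_t\le z+b\}}$ in absolute value. As $R_z<\infty$, dominated
convergence gives
\[
W_\a(x)\to W_1(x):=\sum_{t=0}^\infty
\E\big[g_1\big((x-\bS_t)\vee\sigma\big)-w\big].
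\]
By \eqref{eq:lip}, the convergence is uniform on bounded sets. Therefore
\[
u_\a(x)=W_\a(x)-\bc x-\min_{y\in\X,\ |y|\le b}\,[W_\a(y)-\bc y]
\]
also converges uniformly on bounded sets. Its limit is continuous, and so it is
the function $\tu$ of \eqref{eq:tu}.

The function $\tu$ inherits $K$-convexity from Lemma~\ref{lem:disc}, and it
inherits the bounds \eqref{eq:lip} and \eqref{eq:bounds}. Since $c$ is
inf-compact, the lower bound shows that $\tu$ is inf-compact. The operator $P$
preserves $K$-convexity and Lipschitz bounds on $(-\infty,z]$, so $H$ is
$K$-convex and continuous. Up to a constant, $H$ equals $g_1+PW_1\ge g_1-K$, so
$H$ is inf-compact.

(iii) We have $c(x,a)+P\tu(x+a)=KI_{\{a>0\}}+H(x+a)-\bc x$. So
\eqref{eq:invacoe} is \eqref{eq:acoe}, and Theorem~\ref{thm:acoe} applies. The
last expression in \eqref{eq:invacoe} is $MH(x)$, and the $(s,S)$ policy attains
it by Lemma~\ref{lem:scarf}(ii).

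(iv) By Theorem~\ref{thm:dp}(ii), a stationary policy is optimal for $\a_n$ if
and only if it attains $MG_{\a_n}(x)$ at every $x$. So Lemma~\ref{lem:scarf}(ii)
gives existence. It also shows that every optimal $(s'_n,S'_n)$ policy orders up
to a minimizer of $G_{\a_n}$ at each state below $s_{\a_n}$. By
Lemma~\ref{lem:series},
\[
-b\le s_{\a_n}\le s'_n\le S'_n\le b .
\]
Put $H_n(x):=\bc x+L(x)+\a_nPu_{\a_n}(x)$. Then $H_n\to H$ by dominated
convergence, uniformly on bounded sets by \eqref{eq:lip}. Optimality and
\eqref{eq:dcoe} give
\[
(1-\a_n)m_{\a_n}+u_{\a_n}(x)+\bc x=
\begin{cases}
K+H_n(S'_n),& x<s'_n,\\
H_n(x),& x\ge s'_n .
\end{cases}
\]
Let $(s'_n,S'_n)\to(s^*,S^*)$ along a subsequence. If $x<s^*$, the first line
gives $w+\tu(x)+\bc x=K+H(S^*)$ in the limit. If $x\ge s^*$, the second line,
applied at the states $x\vee s'_n\to x$, gives $w+\tu(x)+\bc x=H(x)$. Thus the
$(s^*,S^*)$ policy satisfies \eqref{eq:invacoe}.
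\end{proof}

For real inventory levels we also recover the final observation of \cite{FL}.

\begin{corollary}
Let $\X=\R$. If the $(s,S)$ policy of Theorem~\ref{thm:inv}(iii) is changed to
order $S-s$ at the state $s$, it still satisfies \eqref{eq:invacoe} and is
average-cost optimal.
\end{corollary}

\begin{proof}
Since $H$ is continuous on $\R$, \eqref{eq:sS} gives $H(s)=K+H(S)$.
\end{proof}

\end{document}
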